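\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mbox{\boldmath $E$}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calT}{{\cal T}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\otimes p}}

\begin{document}
\title{On the Optimum Exponential Moments of the Estimation Error in the Spiked Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a rank--one symmetric tensor of fixed order $p\ge2$ in Gaussian noise, where the underlying vector is uniform on a sphere of growing dimension. For every fixed signal--to--noise ratio above the statistical threshold and every positive risk parameter, we determine the exact exponential rate of the smallest exponential moment of the squared error that any estimator can attain. The rate is an explicit maximum over one scalar, and it has a first order phase transition in the risk parameter. It is attained by nuclear norm soft thresholding followed by a scalar gain, and only the gain depends on the two parameters. The same thresholding rule attains the best exponent of the probability of excess error, for an explicit range of error levels above the minimum mean square error. The main ingredient is a large deviations theorem for Gaussian tensors: the Euclidean distance to the set of tensors whose maximum on the sphere is at most typical has the same rate function as the excess of the maximum itself.
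\end{abstract}

\section{Introduction}

Estimators are commonly compared by their mean square error. In high dimension the error tends to concentrate, and its mean says little about how rare the failures are. The exponential moments $\bE\exp\{\alpha\ell\}$ of the loss $\ell$ do carry this information. Merhav \cite{M11} studied strategies that minimize them and brought up three issues: (i) the tightness of lower bounds derived from first moment bounds by a change of measure, (ii) the existence of asymptotically optimum strategies that depend neither on $\alpha$ nor on the source, and (iii) phase transitions that persist under the optimum strategy. The estimation examples in \cite{M11} and in its sequel \cite{M18} mostly have either a symmetric posterior or a fixed number of unknown parameters.

We address all three issues for a basic non--linear model with many parameters, the spiked tensor model, or tensor PCA \cite{MR14}. Its posterior is the Gibbs measure of a spin glass, and its case $p=2$ is the spiked Wigner model. The first moment theory is well developed: the threshold, the minimum mean square error (MMSE) and the typical performance of maximum likelihood are known \cite{L17},\cite{JLM20}. Less is known about rare errors. Biroli and Guionnet \cite{BG19} found the large deviations of one specific estimator for $p=2$, the top eigenvector. Tail bounds for maximum likelihood appear in \cite{ADD26}. The large deviations principles of \cite{GKKZ},\cite{CI26} concern samples from a posterior given typical data, whereas exponential moments are dominated by atypical data. To the best of our knowledge, these and other published results do not identify the best exponent over all estimators.

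Our main result, Theorem 1, gives this exponent for the uniform prior on the sphere and the squared error of the tensor. It covers every order $p\ge2$, every signal--to--noise ratio above the threshold, and every $\alpha>0$. The converse is a change of measure bound, which is therefore tight. The estimator that attains it is universal up to a scalar gain, and the exponent has a corner at a critical value of $\alpha$. Theorem 2 gives the best exponent of the probability of excess error, except in an intermediate range of levels, where we prove only achievability. We make no claim about computational efficiency for $p\ge3$.

The difficulty lies in the direct part. With exponentially small probability, the posterior splits among several rank--one tensors in arbitrary relative position, and a good estimator must hedge among them. This is a real effect: for $p=2$ and large $\alpha$, all rank--one estimators are strictly suboptimal (Corollary 2). Theorem 3 shows that, after hedging, such configurations never dominate. It extends the known upper tail of the ground state energy of the spherical $p$--spin model \cite{ABC13},\cite{HS23} to a Euclidean distance, which is affected by all the high peaks at once.

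Section 2 states the results, and Sections 3 and 4 develop the tools. Sections 5 and 6 contain the direct and converse parts, and Section 7 treats the phase transition.

\section{The Optimum Exponent}

Fix $p\ge2$. Let $S$ be the unit sphere of $\mathbb{R}^n$ and $\pi$ its uniform probability measure. Unless said otherwise, tensors are symmetric and of order $p$. The symbol $|\cdot|$ denotes the Euclidean (Frobenius) norm of a vector, a matrix or a tensor. We write
\[
z(\sigma)=\ip{z}{\sigma\tp},\qquad M(z)=\max_{\sigma\in S}z(\sigma).
\]
The noise tensor $Z$ has density proportional to $\exp\{-n|z|^2/2\}$ and is independent of $\sigma\sim\pi$. The observation, and the loss of an arbitrary tensor--valued estimator $s$, are
\begin{equation}
Y=\beta\sigma\tp+Z,\qquad \ell(s)=n|\sigma\tp-s(Y)|^2 .
\end{equation}

We first recall some constants of the spherical $p$--spin model. Let $\kappa=(p-1)/p$, and let $q_c$ be the largest root in $[0,1)$ of
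\begin{equation}\label{qc}
\frac{x^2}{p(1-x)}+x+\ln(1-x)=0 .
\end{equation}
The left side decreases from zero on $[0,\frac{p-2}{p-1}]$ and then increases to infinity, so $q_c\ge\frac{p-2}{p-1}$. Put
\[
\gamma_0=\sqrt{p(1-q_c)},\qquad E_0=\frac1{\gamma_0}+\kappa\gamma_0,\qquad
a_0=\frac{q_c}{\gamma_0},\qquad \beta_c=\frac{q_c^{1-p/2}}{\gamma_0}.
\]
For $p=2$ this means $q_c=0$ and $\beta_c=1/\sqrt2$. For $t\ge2\sqrt\kappa$, let $\gamma(t)$ be the smaller root of $1/\gamma+\kappa\gamma=t$. This function is convex and decreasing, and $\gamma(E_0)=\gamma_0$ because $\kappa\gamma_0^2\le1$. For $d,a\ge0$, define
\begin{equation}
I(d)=\int_{E_0}^{E_0+d}[t-\gamma(t)]\,\mbox{d}t,\qquad h(a)=\max_{d\ge0}\,[ad-I(d)].
\end{equation}

The statistical threshold of the model is $\beta_c$ \cite{JLM20}, and {\it we assume throughout that $\beta>\beta_c$}. The variables $q,\rho\in[0,1]$ are always related by $\rho=q^{p/2}$, also when they carry subscripts. Let
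\[
w(q)=\beta pq^{p/2-1}(1-q),\qquad \xi_q(t)=[q+(1-q)t]^p-q^p-pq^{p-1}(1-q)t .
\]
Let $q_\beta$ and $q_*$ be the unique solutions in $(q_c,1)$ of $w(q)=\gamma_0$ and of $p\beta^2q^{p-2}(1-q)=1$, respectively. Define
\begin{equation}
U(\rho)=\beta E_0\rho+\frac12\ln(1-q)+\frac{\beta^2}{2}\xi_q(1),\qquad \rho_\beta\le\rho<1,
\end{equation}
and $U(\rho)=U(\rho_\beta)$ for $0\le\rho<\rho_\beta$. Finally, let
\begin{equation}\label{J}
J(\rho)=\frac{\beta^2}{2}-U(\rho)-h(\beta\rho),\qquad 0\le\rho<1 .
\end{equation}

\begin{lemma}
(i) $U$ is continuously differentiable, concave and non--increasing, and it tends to $-\infty$ as $\rho\to1$.
(ii) $h$ vanishes on $[0,a_0]$, and $h(a)/a^2$ is non--decreasing and at most $1/2$.
(iii) For $\rho\ge\rho_\beta$,
\begin{equation}\label{closed}
J(\rho)=\frac12\left[p\beta^2q^{p-1}(1-q)-x+\ln\frac{1-x}{1-q}\right],
\end{equation}
where $x\in(0,1)$ solves $x^2/(1-x)=p\beta^2q^p$. Moreover, $\rho_*>\rho_\beta$, and $J$ is non--increasing on $[0,\rho_*]$, zero at $\rho_*$ and positive elsewhere.
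\end{lemma}

\noindent{\it Proof.}
On $[\rho_\beta,1)$ we have $U'(\rho)=\beta(E_0-1/w-\kappa w)$, and $w$ decreases from $\gamma_0$ to $0$. This gives (i). The function $I'$ is concave, with $I'(0)=a_0$ and $I''\ge1$. Hence $h'$ is convex, vanishes on $[0,a_0]$ and satisfies $h'(a)\le a$, which gives (ii).

For $a\ge a_0$, write $a=x/\gamma$ with $\gamma=\sqrt{p(1-x)}$ and $x\in[q_c,1)$. The maximizer $d=h'(a)$ satisfies $E_0+d=a+\gamma=1/\gamma+\kappa\gamma$. Differentiation and (\ref{qc}) show that $2I(d)=a^2+x+\ln(1-x)$. Thus $2[h(a)+aE_0]=a^2+x-\ln(1-x)$. Since $\beta\rho_\beta>a_0$, this yields (\ref{closed}). At $q_*$ we have $x=q_*$, so $J(\rho_*)=0$.

On $[\rho_\beta,1)$, the derivative $J'=\beta[(1/w+\kappa w)-(1/\gamma+\kappa\gamma)]$ has the sign of $\gamma-w$. As $1/\gamma-\gamma/p=\beta\rho=wq/[p(1-q)]$, this is the sign of $p(1-q)-w^2$, that is, of $q-q_*$. The sign is negative at $q_\beta$, where $w^2=p(1-q_c)$. On $[0,\rho_\beta]$, $U$ is constant and $h$ is non--decreasing. $\Box$

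\medskip
We next describe the estimator. Let $\epsilon_n\to0$ be the positive sequence provided by Theorem 3 below, which depends only on $p$. Let $\Pi$ be the Euclidean projection onto the convex set $\{z:M(z)\le E_0+\epsilon_n\}$, and put
\begin{equation}
\Delta(y)=|y-\Pi y|,\qquad \hat T(y)=\frac{y-\Pi y}{\Delta(y)},
\end{equation}
with $\hat T=0$ if $\Delta=0$. The map $y\mapsto y-\Pi y$ is atomic norm soft thresholding \cite{BTR13} with the atoms $\sigma\tp$, $\sigma\in S$. The penalty is the nuclear norm, with non--negative coefficients when $p$ is even. For $p=2$, it shrinks the eigenvalues by $E_0+\epsilon_n$ and keeps the positive part. Let
\begin{equation}\label{est}
s_\alpha(y)=\rho_\alpha(\Delta(y))\,\hat T(y),\qquad
\rho_\alpha(d)=\arg\max_{0\le\rho<1}\,[\beta\rho d-\alpha\rho^2+U(\rho)].
\end{equation}

\begin{theorem}
For every $p\ge2$, $\beta>\beta_c$ and $\alpha>0$,
\begin{equation}\label{main}
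\lim_{n\to\infty}\frac1n\ln\inf_s\bE\exp\{\alpha\ell(s)\}
=\Lambda(\alpha):=\max_{0\le\rho<1}\,[\alpha(1-\rho^2)-J(\rho)],
\end{equation}
and this exponent is attained by $s_\alpha$.
\end{theorem}

\begin{theorem}
Let $p\ge2$ and $\beta>\beta_c$. For every $\rho\in(0,\rho_*)$,
\begin{equation}\label{align}
\limsup_{n\to\infty}\frac1n\ln\Pr\{\ip{\sigma\tp}{\hat T(Y)}\le\rho\}\le-J(\rho).
\end{equation}
If $\rho\in(0,a_0/\beta]\cup(\rho_\beta,\rho_*)$, then
\begin{equation}\label{rel}
\lim_{n\to\infty}\frac1n\ln\inf_s\Pr\{\ell(s)\ge n(1-\rho^2)\}=-J(\rho),
\end{equation}
and this exponent is attained by $s=\rho\hat T$.
\end{theorem}

The level $1-\rho_*^2$, at which $J$ vanishes, is the limiting MMSE. Our estimators commute with rotations, so their risk is the same for every $\sigma\in S$. Hence both theorems also hold in the minimax setting, where $\sigma$ is an unknown deterministic parameter.

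\section{Basic Properties of the Partition Function}

For a probability measure $\mu$ on $S$, let $T_\mu=\bE_\mu\sigma\tp$. Define
\[
F(z)=\frac1n\ln\int e^{n\beta z(\sigma)}\mbox{d}\pi(\sigma),\qquad
V_z(\mu)=\beta\ip{z}{T_\mu}-\frac1nD(\mu\|\pi),
\]
where $D$ is the relative entropy. Then $F(z)=\max_\mu V_z(\mu)$. We use three published facts.
\begin{itemize}
\item[(F1)] $M(Z)\to E_0$ and $F(Z)\to U(0)$ in probability (\cite[Theorems 1, 2 and Appendix]{S21}, with Gaussian concentration).
\item[(F2)] Let $H$ be a centered Gaussian field on $S$ with covariance $\xi(\ip{\sigma}{\sigma'})/n$, where $\xi$ is a polynomial with non--negative coefficients and no terms of degree below two. If $b^2\xi(t)+t+\ln(1-t)<0$ on $(0,1)$, then $\frac1n\ln\int e^{nbH}\mbox{d}\pi\to b^2\xi(1)/2$ in probability and in mean (\cite{T06},\cite{C13}; see \cite[Theorem 1.1 and eq.\ (2.7)]{HS23}).
\item[(F3)] For every $k$ and $\epsilon>0$, with probability tending to one there are $\sigma_1,\ldots,\sigma_k\in S$ with $Z(\sigma_i)\ge E_0-\epsilon$ and $|\ip{\sigma_i}{\sigma_j}|\le\epsilon$ for $i\ne j$ \cite[Corollary 1.7]{HS23}.
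\end{itemize}

We need statements that survive large deviations. Fix $K\ge1$. Let $\calT_n$ be a set of tensors with $\Pr\{Z\in\calT_n\}\to1$, which we may shrink finitely many times. By Gaussian isoperimetry, for large $n$,
\begin{equation}\label{iso}
\Pr\{\dist(Z,\calT_n)>K\}\le e^{-nK^2/2}.
\end{equation}
Call $z$ {\it regular} if $\dist(z,\calT_n)\le4K$. An assertion about regular tensors is meant for a suitable $\calT_n$ and all large $n$. For example, by (F1) applied to $\pm Z$ and by polarization, the derivatives of a regular $z(\cdot)$ up to order three have bounded operator norms on the unit ball. The letter $C$ denotes constants independent of $n$.

For $u\in S$, $q\in[0,1]$ and $\eta\in(0,1)$, let $\calM_\eta(u,q)$ be the set of $\mu$ such that
\[
|\bE_\mu\sigma-\sqrt q\,u|\le\eta,\qquad |\bE_\mu\sigma\sigma^T-quu^T|\le\eta .
\]
For independent $\sigma,\sigma'\sim\mu$, expanding the squares gives $\bE(\ip\sigma u-\sqrt q)^2\le3\eta$ and $\bE(\ip{\sigma}{\sigma'}-q)^2\le7\eta$. Therefore, for every $k$,
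\begin{equation}\label{rankone}
|\bE_\mu\sigma^{\otimes k}-q^{k/2}u^{\otimes k}|^2
=\bE\ip{\sigma}{\sigma'}^k-2q^{k/2}\bE\ip\sigma u^k+q^k\le C_k\sqrt\eta .
\end{equation}
For real $d$, let
\[
g(d)=\max_{0\le\rho<1}\,[\beta\rho d+U(\rho)].
\]
This function is non--decreasing and $\beta$--Lipschitz.

The next lemma is a form of the Thouless--Anderson--Palmer representation. Its proof uses Subag's idea of uniform concentration \cite{S18} and Eldan's decomposition of measures \cite{E20}. An annealed upper bound of a similar kind is in \cite{B22}.

\begin{lemma}
Fix $K$ and $\epsilon>0$. For every sufficiently small $\eta>0$, regular tensors $z$ have the following properties.
\begin{enumerate}
\item[(i)] $\ip z{T_\mu}\le\rho z(u)+(1-\rho)E_0+\epsilon$ for all $u$, $q$ and $\mu\in\calM_\eta(u,q)$.
\item[(ii)] $F(z)\le g(M(z)-E_0)+\epsilon$.
\item[(iii)] If $q\in[q_\beta,1)$ is fixed in advance, then for every $u$ some $\mu\in\calM_\eta(u,q)$ satisfies $V_z(\mu)\ge\beta\rho[z(u)-E_0]+U(\rho)-\epsilon$.
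\item[(iv)] $F(z)\ge U(0)-\epsilon$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
It suffices to obtain errors $C\epsilon$ for small $\epsilon$. Every $\calM_{\eta/2}(u,q)$ lies in some $\calM_\eta(u,q')$ with $q'$ in a finite grid and $|q-q'|\le\eta$. So we may treat each $q$ separately, provided that $\eta$ does not depend on $q$. For $j=0,1$, put
\[
W_j(u,z)=\sup_{\mu\in\calM_\eta(u,q)}\left[\beta\ip z{T_\mu-\rho u\tp}-\frac jnD(\mu\|\pi)\right].
\]
By rotation invariance, $\bar W_j=\bE W_j(u,Z)$ does not depend on $u$. By (\ref{rankone}), $W_j$ is $C\eta^{1/4}$--Lipschitz in $z$. Hence it deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-n\epsilon^2/(C\sqrt\eta)\}$. Rotating $\mu$ shows that $W_j$ is $C$--Lipschitz in $u$ for regular $z$. For small $\eta$, a union bound over an $\epsilon$--net of $S$ and the two Lipschitz bounds give
\begin{equation}\label{flat}
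|W_j(u,z)-\bar W_j|\le C\epsilon\quad\mbox{for all $u$ and all regular $z$.}
\end{equation}
Let $u$ maximize $Z(\cdot)$. Then $\beta M(Z)\ge\beta\rho M(Z)+W_0(u,Z)$ and $F(Z)\ge\beta\rho M(Z)+W_1(u,Z)$. By (F1),
\begin{equation}\label{means}
\bar W_0\le\beta(1-\rho)E_0+C\epsilon,\qquad \bar W_1\le U(0)-\beta\rho E_0+C\epsilon .
\end{equation}
The first inequality, together with (\ref{flat}), proves (i).

To prove (ii), fix $u$ and let $m=\sqrt q\,u$. Define the tensor $\zeta(\sigma)$ by
\[
\ip z{\zeta(\sigma)}=z(\sigma)-z(m)-\ip{\nabla z(m)}{\sigma-m}.
\]
Then $|\zeta(\sigma)|^2$ is a polynomial in $\ip\sigma u$ and $\sqrt q$, and it equals $\xi_q(1)$ when $\ip\sigma u=\sqrt q$. Let $\chi(\sigma)=\min\{-\frac12\ln(1-\ip\sigma u^2),1/\epsilon\}$, so that $\int e^{n\chi}\mbox{d}\pi=e^{o(n)}$. For every $\mu$,
\[
\bE_\mu\Big[\beta\ip z\zeta-\frac{\beta^2}2|\zeta|^2+\chi\Big]-\frac1nD(\mu\|\pi)
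\le\frac1n\ln\int e^{n[\beta\ip z\zeta-\beta^2|\zeta|^2/2+\chi]}\mbox{d}\pi .
\]
For $z=Z$, the right side has mean at most $o(1)$ by Jensen's inequality. The linear term in the definition of $\zeta$ contributes at most $C\eta$ on $\calM_\eta(u,q)$. Thus, for small $\eta$,
\[
\bar W_1\le\frac{\beta^2}2\xi_q(1)+\max\Big\{\frac12\ln(1-q),-\frac1\epsilon\Big\}+C\epsilon .
\]
We use this bound for $q\ge q_\beta$ and (\ref{means}) for $q<q_\beta$. It follows that $V_z(\mu)\le g(M(z)-E_0)+C\epsilon$ on all the sets $\calM_\eta(u,q)$. (When the term $-1/\epsilon$ is the larger one, $V_z(\mu)<U(0)\le g$ for small $\epsilon$.)

It remains to show that such measures nearly attain $F(z)$. Draw $\sigma$ from the maximizer of $V_z$, observe it in Gaussian noise of covariance $t^{-1}I_n$, and let $\mu^t$ be the posterior. The mutual information is at most $t/2$, so the non--negative variable $F(z)-V_z(\mu^t)$ has mean at most $t/(2n)$. Also,
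\[
\frac{\mbox{d}}{\mbox{d}t}\bE\tr\Cov(\mu^t)=-\bE|\Cov(\mu^t)|^2 .
\]
So $\bE|\Cov(\mu^t)|^2\le\eta^2/4$ for some $t\le4/\eta^2$. By Markov's inequality, some realization $\mu$ has $|\Cov(\mu)|\le\eta$ and $V_z(\mu)\ge F(z)-4/(n\eta^2)$. It belongs to $\calM_\eta(u,q)$, where $\sqrt q\,u$ is its mean. This proves (ii).

For (iii), write $\sigma=\sqrt q\,u+\sqrt{1-q}\,\tau$, with $\tau$ on the unit sphere of $u^\perp$. The field $\ip Z{\zeta(\sigma)}$ has covariance $\xi_q(\ip\tau{\tau'})/n$. The function $\beta^2\xi_q(t)+t+\ln(1-t)$ and its derivative vanish at zero, and its second derivative is
\[
\frac{\kappa\,w(q+(1-q)t)^2-1}{(1-t)^2}<0,\qquad 0<t<1 .
\]
So (F2) applies to all $b\le\beta$. Let $\nu$ be the Gibbs measure of $\tau$ at some $b\in(0,\beta)$. By convexity in $b$, its mean energy tends to $b\xi_q(1)$ and its normalized relative entropy tends to $b^2\xi_q(1)/2$. By Gaussian integration by parts, the expected mean energy is $b[\xi_q(1)-\bE\xi_q(\ip\tau{\tau'})]$, with $\tau,\tau'$ independent samples from $\nu$. All moments of $\ip\tau{\tau'}$ are non--negative, so $\bE\ip\tau{\tau'}^2\to0$. Thus $|\bE_\nu\tau\tau^T|$ and $|\bE_\nu\tau|$ tend to zero in probability.

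Let $\mu$ be the law of $xu+\sqrt{1-x^2}\,\tau$, where $\tau\sim\nu$ and $x$ is independent and uniform on $[\sqrt q-1/n,\sqrt q]$. With probability tending to one, $\mu\in\calM_\eta(u,q)$. The variable $x$ adds $-\frac n2\ln(1-q)+o(n)$ to the relative entropy. Taking $b$ close to $\beta$, we get $\bar W_1\ge U(\rho)-\beta\rho E_0-C\epsilon$, and (iii) follows from (\ref{flat}).

Finally, the average of the tensors $\sigma_i\tp$ in (F3) has norm at most $2\epsilon$ when $k$ is large. Hence $M(z)\ge E_0-C\epsilon$ for all regular $z$. Now (iii) with $q=q_\beta$ gives (iv). $\Box$

\section{A Large Deviations Theorem for the Noise}

Since $M$ is $1$--Lipschitz, $\Delta(z)\ge M(z)-E_0-\epsilon_n$. The left side can be much larger when $z$ has several high peaks. Nevertheless, it obeys the same exponential bound as the right side. Lemma 4 below shows that this bound is tight.

\begin{theorem}
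For every $p\ge2$ there is a positive sequence $\epsilon_n\to0$ such that, for all $d>0$,
\[
\limsup_{n\to\infty}\frac1n\ln\Pr\{\Delta(Z)\ge d\}\le-I(d).
\]
\end{theorem}

The proof removes the peaks, and compares the Gaussian cost of restoring them with the volume gained by doing so. The gain is a determinant, which we bound first.

\subsection{A Determinant Inequality}

Fix $E>2\sqrt\kappa$. Let $c=(E-2\sqrt\kappa)/4$ and $l(t)=\ln\max\{t,c\}$. For $t>2\sqrt\kappa$, let $\Omega(t)$ be the mean of $\ln(t-x)$ under the semicircle law on $[-2\sqrt\kappa,2\sqrt\kappa]$, so that $\Omega'=\gamma$. Put
\[
L(d)=\Omega(E+d)-\Omega(E),\qquad G(\sigma)=\frac1p\nabla^2z(\sigma),
\]
where $\nabla^2$ is the Hessian in $\mathbb{R}^n$. Scalars stand for multiples of the identity matrix where appropriate.

\begin{lemma}
Fix $\lambda>0$ and $r\ge1$. For $\sigma_1,\ldots,\sigma_r\in S$, write $R_{ij}=\ip{\sigma_i}{\sigma_j}$, $B_{ij}=\lambda R_{ij}^{p-1}$, $a=\lambda r$ and $T=\lambda\sum_i\sigma_i\tp$. The following hold uniformly over regular $z$ and over the points $\sigma_i$.
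\begin{enumerate}
\item[(i)] For $e\in[E-c,E+2c]$, the matrix $e-G(\sigma_1)$ has $o(n)$ eigenvalues below $2c$, and $\tr l(e-G(\sigma_1))=n\Omega(e)+o(n)$.
\item[(ii)] For $e_1,\ldots,e_r\in[E,E+c]$,
\[
\frac1n\tr l\big(\diag(e_i-G(\sigma_i))+B\otimes I_n\big)\le\sum_i\Omega(e_i)+L(|T|)+E(a-|T|)+o(1).
\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
For a Lipschitz function $f$, the quantity $\frac1n\tr f$ of either matrix is $O(n^{-1/2})$--Lipschitz in $z$. It therefore concentrates at speed $n^2$, and bounded changes of $z$ alter it by $o(1)$. For regular $z$ it is also $C$--Lipschitz in $(\sigma_i,e_i)$. By a net argument, it is uniformly within $o(1)$ of its expectation at $z=Z$. The expectations are equicontinuous functions of $(R,e_i)$, so we may fix these parameters and take $z=Z$.

Compress the matrices $G(\sigma_i)$ to the orthogonal complement of the points, which is a change of bounded rank. We obtain jointly Gaussian GOE matrices $G_i$, whose corresponding off--diagonal entries have covariance $\kappa R_{ij}^{p-2}/n$. Part (i) follows from the semicircle law.

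With probability tending to one, $E-G_i\ge3c$ for all $i$, and then $l$ may be replaced by $\ln$. The increase of the log--determinant caused by adding $B\otimes I_n\ge0$ is non--increasing in each $e_i$. So we may take $e_i=E$. Let ${\cal L}$ be the limit of this increase divided by $n$. We first find a variational formula for ${\cal L}$.

Write $\gamma=\gamma(E)$, and let $(\Gamma X)_{ij}=R_{ij}^{p-2}X_{ij}$ for $r\times r$ matrices $X$. For $t\in[0,1]$, let $X_t$ be a limit point of the matrix of normalized block traces of $[\diag(E-G_i)+tB\otimes I_n]^{-1}$. It satisfies the standard equation for Gaussian block matrices \cite{HT05}, and operator monotonicity bounds it:
\[
X_t^{-1}=E+tB-\kappa\Gamma X_t,\qquad 0<X_t\le\gamma .
\]
Thus $Q_t=\gamma-X_t\ge0$ solves $(\gamma-Q_t)^{-1}-\gamma^{-1}=tB+\kappa\Gamma Q_t$. Define
\[
\psi(x)=-\frac x\gamma-\ln\Big(1-\frac x\gamma\Big)\quad(0\le x<\gamma),\qquad
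\psi(x)=\frac{x^2}{2\gamma^2}\quad(x<0).
\]
Then $Q_t$ is a critical point of
\[
\Phi_t(Q)=t(\gamma a-\ip BQ)-\frac\kappa2\ip Q{\Gamma Q}+\tr\psi(Q)
\]
on the symmetric matrices $Q<\gamma$. This function is strictly convex, because $\psi(x)-x^2/(2\gamma^2)$ is convex, $\kappa\gamma^2<1$ and $|R_{ij}|\le1$. So $Q_t$ is its unique minimizer. The minimum is zero at $t=0$. Its derivative in $t$ is $\gamma a-\ip B{Q_t}=\tr(BX_t)$, which is also the limiting derivative of the normalized log--determinant. Hence
\begin{equation}\label{var}
{\cal L}=\min_{Q<\gamma}\Phi_1(Q).
\end{equation}

We now choose a trial matrix. Let $\sum'$ denote summation over the pairs $(i,j)$ with $R_{ij}^p\ge0$. Let $B'$ agree with $B$ on these pairs and vanish elsewhere. Put
\[
d^2=\lambda^2{\sum}'|R_{ij}|^p\ \ge|T|^2,\qquad b^2=|B'|^2=\lambda^2{\sum}'|R_{ij}|^{2p-2},
\]
so that $0<b\le d\le a$. The Cauchy--Schwarz inequality gives $\ip{B'}{\Gamma B'}\ge b^4/d^2$. H\"older's inequality gives $d^{2p-2}\le b^pa^{p-2}$, and then the arithmetic--geometric mean inequality gives
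\begin{equation}\label{holder}
p(d-b)\le(p-2)(a-d).
\end{equation}
Let $y=\gamma-\gamma(E+d)\in(0,\gamma)$. The scalar case of (\ref{var}), with $B=d$, reads
\[
L(d)=(\gamma-y)d-\frac{\kappa y^2}2+\psi(y),\qquad d=\frac y{\gamma(\gamma-y)}-\kappa y .
\]
The second identity implies
\begin{equation}\label{stab}
d(\gamma-y)=y(1/\gamma-\kappa\gamma)+\kappa y^2\ge\kappa y^2 .
\end{equation}
Take $Q=yB'/b$. Since $|Q|=y$ and $\psi(x)/x^2$ is non--decreasing, $\tr\psi(Q)\le\psi(y)$. Therefore
\begin{eqnarray*}
{\cal L}-L(d)&\le&\gamma(a-d)+y(d-b)+\frac{\kappa y^2}2\Big(1-\frac{b^2}{d^2}\Big)\\
&\le&\gamma(a-d)+(d-b)\Big(y+\frac{\kappa y^2}d\Big)\\
&\le&\gamma(a-d)+\gamma(d-b)\\
&\le&2\kappa\gamma(a-d)\ \le\ E(a-d).
\end{eqnarray*}
The third line is by (\ref{stab}), and the fourth is by (\ref{holder}) and $E=1/\gamma+\kappa\gamma\ge2\kappa\gamma$. Finally, $L'\le\gamma\le E$, so $L(d)-Ed\le L(|T|)-E|T|$. $\Box$

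\subsection{Proof of Theorem 3}

Fix $d,\epsilon>0$, let $E=E_0+\epsilon$, and take $K\ge1$ with $K^2/2>I(d)$. We show that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac1n\ln\Pr\{\dist(Z,\{M\le E+\epsilon\})\ge d\}\le-I(d).
\end{equation}
The theorem then follows by a diagonal argument over rational $d$ and $\epsilon$. We choose three small constants, $\delta_0$, then $\lambda$, then $\delta$. Constants in $O(\delta)$ may depend on the earlier choices. Near a point $u\in S$ we use the chart $v\mapsto\sqrt{1-|v|^2}\,u+v$, $v\perp u$. The Hessian of $z(\cdot)$ at the center of this chart is $-p[z(u)-G(u)]$, compressed to $u^\perp$. The spherical gradient is denoted by $\nabla_S$.

\medskip
\noindent{\it Step 1: There are few high peaks.}
Let $\lambda\le\min\{c,\epsilon\}$. Suppose that $z$ is regular and $M(z)\le E+2\lambda$, and let $A=\{\sigma:z(\sigma)\ge E-\lambda\}$. We claim that, if $\lambda$ is small enough, then
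\begin{equation}\label{cover}
\{\sigma\in A:|\nabla_Sz(\sigma)|\le\delta\}\ \mbox{is covered by $e^{o(n)}$ sets of diameter $O(\delta)$.}
\end{equation}
By Lemma 3(i) and the bound on third derivatives, there is $\delta_0\in(0,1/2)$, independent of $\lambda$, with the following property. In the chart at any $u\in A$, there is a subspace $N$ of codimension $o(n)$ on which the Hessian is at most $-c$ throughout $|v|\le\delta_0$. We require $\lambda<\epsilon\delta_0^2/16$.

First, $A$ is covered by a bounded number of balls of radius $\delta_0$ centered in $A$. Indeed, take $\eta$ from Lemma 2(i) with accuracy $\lambda$. By Ramsey's theorem, a sufficiently large $\delta_0$--separated subset of $A$ contains $k$ points whose pairwise inner products differ from one another by at most $1/k$. The uniform measure $\mu$ on these points has $|\Cov(\mu)|^2=O(1/k)$, and its mean $\sqrt q\,u$ satisfies $\rho\le q\le1-\delta_0^2/4$. For large $k$ we have $\mu\in\calM_\eta(u,q)$, and so
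\[
E-\lambda\le\ip z{T_\mu}\le\rho(E+2\lambda)+(1-\rho)E_0+\lambda .
\]
This gives $(1-\rho)\epsilon\le4\lambda$, contradicting the choice of $\lambda$.

Next, consider two points of the set in (\ref{cover}) that lie in one such ball. Write the difference of their coordinates as $v+v'$, with $v\in N$ and $v'\perp N$, and suppose that $|v'|\le\delta$. Their gradients in the chart have norms at most $2\delta$. Hence $c|v|^2-C\delta|v|\le4\delta|v|$, that is, $|v|=O(\delta)$. A net in $N^\perp$ has $(C/\delta)^{o(n)}$ points, which proves (\ref{cover}).

\medskip
\noindent{\it Step 2: Removing the peaks.}
We may assume that $M\le E_0+\epsilon/2$ on $\calT_n$. Let $\dist(z,\calT_n)\le K$. For $r\ge0$ and $\vec\sigma=(\sigma_1,\ldots,\sigma_r)\in S^r$, put $a=\lambda r$ and $T=T(\vec\sigma)=\lambda\sum_i\sigma_i\tp$. Maximize
\begin{equation}\label{obj}
\ip zT-\frac12|T|^2-\Big(E+\frac\lambda2\Big)a
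\end{equation}
over $r$ and $\vec\sigma$. This expression is zero for $r=0$, and it is at most $-\epsilon a/2+K|T|-|T|^2/2$. So a maximizer exists, with $|T|\le2K$ and $r\le K^2/(\epsilon\lambda)$. Let $z'=z-T$. Neither adding a point nor deleting one can increase (\ref{obj}), which means that
\begin{equation}\label{levels}
M(z')\le E+\lambda,\qquad e_i:=z'(\sigma_i)\ge E\quad\mbox{for all $i$}.
\end{equation}
On the event in (\ref{goal}) we therefore have $|T|\ge d$. In view of (\ref{iso}), it suffices to fix $r\ge1$ and to bound the probability of the set ${\cal B}_r$ of those $z$, within distance $K$ of $\calT_n$, that have a maximizer with $r$ points and $|T|\ge d$.

\medskip
\noindent{\it Step 3: Two volume estimates.}
Let $m=r(n-1)$, let $\mbox{vol}_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb{R}^m$, and equip $S^r$ with its unnormalized surface measure. Call a pair $(z',\vec\sigma)$ {\it admissible} if $z'$ is regular and
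\[
M(z')\le E+2\lambda,\qquad \min_iz'(\sigma_i)\ge E-\lambda,\qquad \sum_i|\nabla_Sz'(\sigma_i)|^2\le\delta^2 .
\]
On admissible pairs, define
\[
\omega(z',\vec\sigma)=\frac{p^m}{\mbox{vol}_\delta}\exp\Big\{n\sum_i\Omega(z'(\sigma_i))\Big\},
\]
and put $\omega=0$ elsewhere. This is a smoothed Kac--Rice weight. The first estimate is that, uniformly in $z'$,
\begin{equation}\label{upper}
\int\omega(z',\vec\sigma)\,\mbox{d}\vec\sigma\le\exp\{O(\delta)n+o(n)\}.
\end{equation}
By (\ref{cover}), it suffices to integrate over the admissible $\vec\sigma$ within distance $O(\delta)$ of one admissible point. Use the product chart at that point, whose volume distortion is bounded. Let $H=\diag(z'(\sigma_i)-G(\sigma_i))$ on the tangent space, with $G$ computed from $z'$. By Taylor's formula, the admissible coordinates satisfy $|v|=O(\delta)$ and $|pHv-v_0|\le\delta+O(\delta^2)$, for a fixed vector $v_0$.

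By Lemma 3(i), only $k=o(n)$ eigenvalues of $H$ lie below $c$. Use the first constraint in their eigenspace and the second in its complement. The product of the volumes of the unit balls in dimensions $k$ and $m-k$ is $e^{o(n)}$ times that in dimension $m$. So the volume is at most
\[
\mbox{vol}_\delta\,p^{-m}\exp\{-\tr l(H)+O(\delta)n+o(n)\},
\]
and Lemma 3(i) gives (\ref{upper}).

The second estimate is that, for $z\in{\cal B}_r$,
\begin{equation}\label{lower}
\int\omega(z-T(\vec\sigma),\vec\sigma)\,e^{n[\ip z{T(\vec\sigma)}-|T(\vec\sigma)|^2/2]}\,\mbox{d}\vec\sigma
\ \ge\ \exp\{nI(d)-O(\delta)n-o(n)\}.
\end{equation}
To prove it, consider
\[
f(\vec\sigma)=\sum_iz(\sigma_i)-\frac\lambda2\sum_{i,j}\ip{\sigma_i}{\sigma_j}^p ,
\]
which is (\ref{obj}) divided by $\lambda$, up to a constant. Its gradient in $\sigma_i$ is the spherical gradient of the tensor $z-T(\vec\sigma)$ at $\sigma_i$. At the maximizer this gradient vanishes, and the Hessian of $f$ is $-pH$ for some $H\ge0$. For displacements $v_i$ orthogonal to all the points, the second order term of $f$ is
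\[
-\frac p2\Big[\sum_iv_i^T(e_i-G(\sigma_i))v_i+\sum_{i,j}B_{ij}\ip{v_i}{v_j}\Big].
\]
These displacements have bounded codimension, so Lemma 3(ii) bounds $\frac1n\tr l(H)$.

Let $H_c=\max\{H,c\}$, in the spectral sense. For a suitable $C$, Taylor's formula gives $|\nabla_Sf|\le\delta$ on the ellipsoid $|pH_cv|\le\delta-C\delta^2$. On this ellipsoid $T(\vec\sigma)$ changes by $O(\delta)$. So by (\ref{levels}), the pair $(z-T(\vec\sigma),\vec\sigma)$ is admissible there when $\delta$ is small. The ellipsoid has volume $\mbox{vol}_\delta\,p^{-m}\exp\{-\tr l(H)-O(\delta)n\}$. At its center,
\[
\ip zT-\frac12|T|^2=\ip{z'}T+\frac12|T|^2\ge Ea+\frac12|T|^2 .
\]
Hence, up to $O(\delta)+o(1)$, the exponent of the left side of (\ref{lower}) is at least
\[
Ea+\frac12|T|^2-L(|T|)-E(a-|T|)=\int_E^{E+|T|}[t-\gamma(t)]\,\mbox{d}t\ \ge\ I(d).
\]
The number of peaks and their relative positions have cancelled out.

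\medskip
\noindent{\it Step 4: Change of measure.}
For fixed $\vec\sigma$, a translation of the Gaussian density gives
\[
\bE\,\omega(Z,\vec\sigma)=\bE\big\{\omega(Z-T,\vec\sigma)\,e^{n[\ip ZT-|T|^2/2]}\big\}.
\]
Integrate over $\vec\sigma$, and apply (\ref{upper}) on the left and (\ref{lower}) on the right. We obtain
\[
\Pr\{Z\in{\cal B}_r\}\le\exp\{-nI(d)+O(\delta)n+o(n)\}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves (\ref{goal}). $\Box$

\section{Asymptotically Optimum Strategies with a Universal Direction}

We now prove the direct parts of Theorems 1 and 2. For every $f\ge0$,
\begin{equation}\label{com}
\bE f(\sigma,Y)=e^{-n\beta^2/2}\,\bE\int f(\sigma,Z)\,e^{n\beta Z(\sigma)}\mbox{d}\pi(\sigma).
\end{equation}
In particular, expanding the square,
\begin{equation}\label{risk}
\bE e^{\alpha\ell(s)}=e^{n(\alpha-\beta^2/2)}\,\bE\exp\Big\{n\Big[F\Big(Z-\frac{2\alpha}\beta s(Z)\Big)+\alpha|s(Z)|^2\Big]\Big\}.
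\end{equation}
The integrands below are at most $\exp\{n[\beta M(Z)+C]\}$, whose second moment is $e^{O(n)}$. By (\ref{iso}), Theorem 3 and the Cauchy--Schwarz inequality, we may choose $K$ large and restrict attention to $z$ with $\dist(z,\calT_n)\le K$ and $\Delta=\Delta(z)\le K$.

For $0\le\theta\le\Delta$, the tensor $z-\theta\hat T=\Pi z+(\Delta-\theta)\hat T$ is then regular, and its maximum is at most $E_0+\epsilon_n+\Delta-\theta$. By Lemma 2(ii), for any fixed $\epsilon>0$,
\begin{equation}\label{ray}
F(z-\theta\hat T)\le g(\Delta-\theta)+2\epsilon .
\end{equation}
Also, Theorem 3 implies that for continuous $\phi$, the exponent of $\bE[e^{n\phi(\Delta(Z))};\Delta(Z)\le K]$ is at most $\sup_{d\ge0}[\phi(d)-I(d)]$.

\medskip
\noindent{\it Direct part of Theorem 1.}
Let $\rho=\rho_\alpha(\Delta)$ and $\theta=2\alpha\rho/\beta$. Stationarity in (\ref{est}) reads $\beta(\Delta-\theta)+U'(\rho)=0$. Hence $\theta\le\Delta$, and the same $\rho$ attains the maximum that defines $g(\Delta-\theta)$. By (\ref{ray}), for $s=s_\alpha$ the bracket in (\ref{risk}) is at most
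\[
g(\Delta-\theta)+\alpha\rho^2+2\epsilon=\max_{\rho'}\,[\beta\rho'\Delta-\alpha\rho'^2+U(\rho')]+2\epsilon .
\]
Letting $\epsilon\to0$, the exponent of (\ref{risk}) is at most
\[
\alpha-\frac{\beta^2}2+\max_{\rho'}\max_{d\ge0}\,[\beta\rho'd-I(d)-\alpha\rho'^2+U(\rho')]=\Lambda(\alpha).\qquad\Box
\]

\medskip
\noindent{\it Direct part of Theorem 2.}
Fix $\rho\in(0,\rho_*)$. The indicator of $\{\ip{\sigma\tp}{\hat T}\le\rho\}$ is at most $\exp\{n\beta\theta(\rho-\ip{\sigma\tp}{\hat T})\}$ for every $\theta\ge0$. Choose $\theta=\max\{0,\Delta+U'(\rho)/\beta\}\le\Delta$. By (\ref{ray}) and the concavity of $U$, the inner integral in (\ref{com}) has exponent at most
\[
g(\Delta-\theta)+\beta\theta\rho+2\epsilon=\max_{\rho'\le\rho}\,[\beta\rho'\Delta+U(\rho')]+2\epsilon .
\]
After averaging over $Z$, the exponent is at most $-\min_{\rho'\le\rho}J(\rho')=-J(\rho)$. This is (\ref{align}). Outside the event in (\ref{align}), we have $|\sigma\tp-\rho\hat T|^2<1-\rho^2$, which gives the upper bound in (\ref{rel}). $\Box$

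\section{Lower Bounds on Exponential Moments}

The converse follows the change of measure route proposed in \cite[Section 6]{M11}. The auxiliary measure is not another spiked tensor model. Under it, the observation is pure noise conditioned to have one high peak, and the signal is spread around that peak as in Lemma 2(iii). We need the probability of such a peak. Its rate is known \cite[Section 5]{HS23}, and we include a short derivation.

\begin{lemma}
For all $d,\epsilon>0$,
\[
\liminf_{n\to\infty}\frac1n\ln\Pr\{|M(Z)-E_0-d|\le\epsilon\}\ge-I(d).
\]
\end{lemma}

\noindent{\it Proof.}
The statement does not involve $\beta$, so we may choose it. As $\beta$ runs over $(\beta_c,\infty)$, $q_*$ runs over $(q_c,1)$ and $h'(\beta\rho_*)$ runs over $(0,\infty)$. Choose $\beta$ with $h'(\beta\rho_*)=d$. By Lemma 1, for $t\ge0$,
\[
g(t)-I(t)\le\max_\rho\,[h(\beta\rho)+U(\rho)]=\beta^2/2,
\]
with equality exactly at $t=d$. Now $\bE e^{nF(Z)}=e^{n\beta^2/2}$. By Lemma 2(ii) and Theorem 3, the event $|M(Z)-E_0-d|>\epsilon$ contributes an exponentially small fraction of this expectation. So the complementary event has probability at least $\exp\{n[\beta^2/2-g(d)-C\epsilon]\}=\exp\{-n[I(d)+C\epsilon]\}$. That probability is monotonic in $\epsilon$, so the term $C\epsilon$ can be removed. $\Box$

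\begin{lemma}
For every $\rho\in\{0\}\cup[\rho_\beta,1)$ and $\delta>0$,
\[
\liminf_{n\to\infty}\frac1n\ln\inf_s\Pr\{\ell(s)\ge n(1-\rho^2-\delta)\}\ge-J(\rho).
\]
\end{lemma}

\noindent{\it Proof.}
Projection onto the unit ball does not increase the loss, so assume that $|s|\le1$. For a given $z$, write $s=s(z)$ and $A=\{\sigma:|\sigma\tp-s|^2\ge1-\rho^2-\delta\}$.

First let $\rho\ge\rho_\beta$. Put $d=h'(\beta\rho)>0$ and take $K^2/2>I(d)$. By Lemma 4 and (\ref{iso}), the regular $z$ with $|M(z)-E_0-d|\le\epsilon$ have probability at least $e^{-nI(d)-o(n)}$. For such $z$, take $\mu$ from Lemma 2(iii), with $u$ a maximizer of $z(\cdot)$.

By (\ref{rankone}) with $k=p$ and $k=2p$, the variable $\ip{\sigma\tp}s$ has, under $\mu$, mean at most $\rho|s|+C\eta^{1/4}$ and variance at most $C\eta^{1/4}$. Since $1-2\rho|s|+|s|^2\ge1-\rho^2$, Chebyshev's inequality gives $\mu(A)\ge1-\epsilon$ for small $\eta$. Let $\mu_A$ be $\mu$ conditioned on $A$. We have $D(\mu\|\pi)\le Cn$ and $\mu(A)D(\mu_A\|\pi)\le D(\mu\|\pi)+\ln2$. Hence
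\[
\frac1n\ln\int_Ae^{n\beta z(\sigma)}\mbox{d}\pi\ \ge\ V_z(\mu_A)\ \ge\ V_z(\mu)-C\epsilon\ \ge\ \beta\rho d+U(\rho)-C\epsilon .
\]
By (\ref{com}), the exponent is at least $-\beta^2/2+\beta\rho d-I(d)+U(\rho)-C\epsilon=-J(\rho)-C\epsilon$.

Now let $\rho=0$. We may assume that $F\le U(0)+\epsilon$ on $\calT_n$. For $z\in\calT_n$, Lemma 2(iv) gives $F(z-\sqrt\epsilon\,s)\ge U(0)-\epsilon$. Outside $A$ we have $\ip{\sigma\tp}s>\delta/2$. So the complement of $A$ contributes at most $\exp\{n[U(0)+\epsilon-\beta\sqrt\epsilon\,\delta/2]\}$ to $\exp\{nF(z-\sqrt\epsilon\,s)\}$, which is negligible for small $\epsilon$. Therefore
\[
\int_Ae^{n\beta z(\sigma)}\mbox{d}\pi\ge\frac12\exp\{n[U(0)-\epsilon-\beta\sqrt\epsilon]\}.
\]
Use (\ref{com}) and $J(0)=\beta^2/2-U(0)$. In both cases, let $\epsilon\to0$. $\Box$

\medskip
\noindent{\it Converse part of Theorem 1.}
By Lemma 5 and Markov's inequality, the exponent in (\ref{main}) is at least $\alpha(1-\rho^2)-J(\rho)$ for every $\rho\in\{0\}\cup[\rho_\beta,1)$. On $[0,\rho_\beta]$,
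\[
\alpha(1-\rho^2)-J(\rho)=\alpha-J(0)+[h(\beta\rho)-\alpha\rho^2].
\]
By Lemma 1(ii), the bracket is increasing wherever it is positive. So the maximum over $[0,\rho_\beta]$ is attained at an endpoint, and the lower bound equals $\Lambda(\alpha)$. $\Box$

\medskip
\noindent{\it Converse part of Theorem 2.}
If $\rho>\rho_\beta$, apply Lemma 5 at $\rho'\in[\rho_\beta,\rho)$ with $\delta=\rho^2-\rho'^2$, and let $\rho'\to\rho$. If $0<\rho\le a_0/\beta$, apply it at zero with $\delta=\rho^2$, and note that $J(\rho)=J(0)$. $\Box$

\section{Phase Transitions}

Since $\Lambda$ is the exponent of the best estimator, its singularities belong to the model and cannot be removed by a better strategy.

\begin{corollary}
Let $p\ge2$, $\beta>\beta_c$, and
\[
\alpha_c=\max_{\rho_\beta\le\rho<1}\frac{J(0)-J(\rho)}{\rho^2}.
\]
Then $0<\alpha_c\le\beta^2/2$. For $\alpha\ge\alpha_c$ we have $\Lambda(\alpha)=\alpha-J(0)$, and the slope of $\Lambda$ jumps at $\alpha_c$ by at least $\rho_\beta^2$.
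\end{corollary}

\noindent{\it Proof.}
The bounds on $\alpha_c$ follow from $J(0)>J(\rho_*)$ and $J(0)-J(\rho)\le h(\beta\rho)\le\beta^2\rho^2/2$. As shown above, the maximum in (\ref{main}) may be restricted to $\{0\}\cup[\rho_\beta,1)$. The point $\rho=0$ attains it if and only if $\alpha\ge\alpha_c$. For smaller $\alpha$, $\Lambda$ is a maximum of affine functions with slopes at most $1-\rho_\beta^2$. $\Box$

\medskip
The two phases correspond to the two cases of Lemma 5. Below $\alpha_c$, the exponent is accounted for by observations in which the signal is visible but poorly localized. Above $\alpha_c$, it is accounted for by observations that look like pure noise. In the latter phase, hedging among peaks can be indispensable.

\begin{corollary}
Let $p=2$, $\beta>\beta_c$ and $\alpha\ge\alpha_c$. Every sequence of estimators with values of rank at most one satisfies $\liminf_n\frac1n\ln\bE e^{\alpha\ell(s)}>\Lambda(\alpha)$. This includes the top eigenvector estimator with any data--dependent shrinkage.
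\end{corollary}

\noindent{\it Proof.}
Again assume that $|s|\le1$. The second largest eigenvalue of $Z$ exceeds $E_0+d$ with probability $e^{-2nI(d)+o(n)}$ \cite[Appendix A]{ABC13}. On this event, interlacing gives $M(Z-2\alpha s/\beta)\ge E_0+d$. Apply (\ref{risk}) and Lemma 2(iii), with $q=q_\beta$ and $K$ large. The exponent is then at least $\alpha-J(0)+\beta\rho_\beta d-2I(d)$. For $p=2$ we have $I'(0)=0$, so this exceeds $\alpha-J(0)$ for small $d$. $\Box$

\medskip
For the probability of excess error, the range $a_0/\beta<\rho\le\rho_\beta$ is not settled here: we have shown that $J(\rho)$ is achievable there, but not that it is optimum. This gap does not affect Theorem 1. Other priors, and mixtures of several tensor orders, are also left open.

\end{document}
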